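\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{schemedefinition}{Definition (Scheme)}

\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bits}{\{0,1\}}
\newcommand{\xor}{\oplus}
\newcommand{\View}{\mathsf{View}}

\title{The Price of Rare States: Entropy versus Support in Graph-Based Multi-Secret Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In graph-based multi-secret sharing, a dealer labels the edges of a graph so
that every vertex learns its own secret bit and nothing more. The dealer's
source can be charged by its Shannon entropy or by the logarithm of its number
of states. We show that, for perfectly correct and private schemes, the largest
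gap between the two optimal costs is exponential. If entropy $t\ge1$ suffices,
then so do $2^{O(t)}$ fair bits, whatever the graph and the permitted secret
combinations. Conversely, for every large $t$ there is an instance, on a very
large graph, where entropy $t$ suffices but every scheme has at least
$2^{2^{t/2}}$ states. The two costs coincide when the entropy cost is at most
$\log_2 3$, and they can differ once four states are needed. No R\'enyi entropy
of order greater than one gives a graph-independent bound on the number of
states.
\end{abstract}

\section{Introduction}

A dealer holds one secret bit for each vertex of a graph $G$, and the vector of
secrets is a row of a public table $D$. Using a random source, the dealer
writes a share on every edge. The shares around a vertex must determine its
bit, and their distribution must depend on that bit alone.

There are two natural costs. One is $\rho_G(D)$, the least possible logarithm of
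the number of source states. A dealer with a fixed budget of fair coins needs at
least this many. The other is $h_G(D)$, the infimum of the source entropy. It
suits a dealer who pays for coins on average, since a source of entropy $H$ can
be sampled with at most $H+2$ expected tosses~\cite{KnuthYao}. Clearly
$h_G(D)\le\rho_G(D)$. We ask whether $\rho_G(D)$ is bounded in terms of
$h_G(D)$, and if so by what function. Any source can be padded with rare states
at little cost in entropy. The question is whether rare states can be
\emph{necessary}: discarding them keeps a scheme correct, but it disturbs the
exact equalities that privacy demands.

Both costs appear in earlier work. Entropy is the measure in studies of
multi-secret sharing~\cite{BlundoMasucci,Masucci} and in the secure-computation
bounds of Data et al.~\cite{Data}. Anilkumar et al.~\cite{Anilkumar} determined
$\rho$ for all binary domains on $K_3$. Marszalik~\cite{Marszalik} did so on
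$K_4$, allowing arbitrary source weights, and characterized $\rho\le1$ on every
graph. That paper notes that its cost is not minimum entropy, and its optimal
schemes all use uniform sources. We know of no earlier separation of the two
optima in this model, nor of an upper bound on $\rho$ in terms of $h$.

Our main result concerns the extremal function
\begin{equation}
 \Psi(t):=\sup\{\rho_G(D):h_G(D)\le t\},
 \label{eq:psi}
\end{equation}
taken over all finite graphs and binary domains. We prove that it is finite and
that, for an absolute constant $C$ and all large $t$,
\[
 2^{t/2}\le\Psi(t)\le2^{Ct}.
\]
The lower bound comes from Ramsey's theorem, so its graphs are very large. We
also show that $h=\rho$ whenever $h\le\log_2 3$. Hence the one-, two- and
three-state criteria of~\cite{Marszalik} are also criteria for entropy.

The main text treats low entropy first, then builds the exponential separation,
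and then proves the universal upper bound. The appendices give a separation at
four states and the examples for R\'enyi entropies. No proof uses a computer
search.

\section{Model and Entropy Cost}\label{sec:model}

We use the model of~\cite{Marszalik}. Logarithms are to base two, and
$[n]=\{1,\dots,n\}$.

\begin{schemedefinition}
An \emph{instance} is a finite simple graph $G=(V,E)$ with a nonempty domain
$D\subseteq\bits^V$, whose elements are called \emph{rows}. A scheme has a finite
set $R$ of states, a distribution $\mu$ on $R$ with positive weights, and maps
$W_e$ from $D\times R$ to finite alphabets, one for each $e\in E$. Put
$\View_v(x,r)=(W_e(x,r):e\ni v)$ and let $\mathsf R\sim\mu$. For each vertex $v$
and all rows $x,y$, the laws of $\View_v(x,\mathsf R)$ and
$\View_v(y,\mathsf R)$ must be equal if $x_v=y_v$ (\emph{privacy}) and have
disjoint supports if $x_v\ne y_v$ (\emph{correctness}).
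\end{schemedefinition}

Optimizing over all schemes for the instance, set
\[
 m_G(D):=\min|R|,\qquad h_G(D):=\inf H(\mu),
\]
and $\rho_G(D):=\log m_G(D)$. All three are infinite if there is no scheme. We
call $W(x,r)=(W_e(x,r):e\in E)$ a \emph{labeling}.

A vertex is \emph{active} if its bit is not constant on $D$. An edge $uv$ is a
\emph{pair-relation edge} if $x_u\xor x_v$ is constant on $D$. Writing $x_u$ on
such an edge gives both endpoints their bits and nothing else. The other edges
behave quite differently, as observed in~\cite[App.~A]{Marszalik}.

\begin{lemma}[Edge laws]\label{lem:edge}
If $e$ is not a pair-relation edge, the law of $W_e(x,\mathsf R)$ does not depend
on $x$.
\end{lemma}
\begin{proof}
By privacy, two rows that agree at an endpoint of $e$ give the same law. Two rows
that differ at both endpoints have the same parity on $e$. A row of the other
parity agrees with each of them at one endpoint.
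\end{proof}

\section{The Exact Low-Entropy Theorem}\label{sec:low}

List the source weights as $p_1\ge p_2\ge\cdots$, with corresponding states
$r_1,r_2,\dots$. If the first two states dominate, then each edge has at most two
values as likely as $r_1$. We can name these values by bits and mask all the
names with one coin.

\begin{proposition}[Two-state collapse]\label{prop:collapse}
If some scheme has $2p_1+p_2>1$, then $m_G(D)\le2$.
\end{proposition}
\begin{proof}
We may assume $|R|\ge3$. Call a value of a share or view \emph{heavy} if its
probability is at least $p_1$. The value taken at $r_1$ is heavy. The states
other than $r_1,r_2$ have total weight less than $p_1$. Hence a share or view has
at most two heavy values in any row, and if it has two, they are taken at $r_1$
and $r_2$.

By Lemma~\ref{lem:edge}, each non-pair edge has one law for all rows. Let $F$
consist of the non-pair edges on which every value has probability less than
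$2p_1$. A non-pair edge outside $F$ has a value of probability at least
$2p_1>1-p_2$. It therefore takes this fixed value at both $r_1$ and $r_2$ in every
row. For $e\in F$, name the heavy values injectively by bits, and let $t_e(x)$ be
the name of $W_e(x,r_1)$.

The new scheme draws a fair bit $U$ and writes $U\xor t_e(x)$ on each $e\in F$. It
writes an endpoint's bit on each pair-relation edge and a constant elsewhere. Let
$F_v$ be the set of edges of $F$ at $v$.

For privacy, fix $v$ and its bit. If there is one heavy view, it determines
$(t_e(x):e\in F_v)$. If there are two, they differ on every edge of $F_v$, since a
common value would have probability at least $2p_1$. The vector
$(t_e(x):e\in F_v)$ is then determined up to complementation, which $U$ hides.

For correctness, we may assume that $v$ meets no pair-relation edge. Suppose that
rows $x,y$ can give the same new view at $v$. Then $t_e(x)\xor t_e(y)$ is constant
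on $F_v$. If it is zero, or if $F_v$ is empty, then
$\View_v(x,r_1)=\View_v(y,r_1)$. If it is one, every $e\in F_v$ has two heavy
values, so $W_e(x,r_2)=W_e(y,r_1)$. This gives $\View_v(x,r_2)=\View_v(y,r_1)$. In
both cases the original correctness gives $x_v=y_v$.
\end{proof}

For three states, $2p_1+p_2=1+p_1-p_3$, so every nonuniform source collapses. This
includes $(1/2,1/4,1/4)$, which the weight reduction in~\cite{Marszalik} leaves to
a separate analysis.

\begin{theorem}[Low entropy]\label{thm:low}
If $h_G(D)\le\log3$, then $h_G(D)=\rho_G(D)$.
\end{theorem}
\begin{proof}
Write $m=m_G(D)$. The case $m=1$ is trivial, so let $m\ge2$. A state of weight
greater than $1/2$ produces, at each vertex, the unique view of probability
greater than $1/2$. Keeping only that state would give a deterministic scheme.
Thus every scheme has $p_1\le1/2$ and $H(\mu)\ge1$, which settles $m=2$.

Let $m\ge3$. Proposition~\ref{prop:collapse} gives $p_2\le1-2p_1$. The collision
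probability $c=\sum_ip_i^2$ is at most $p_1$ and at most $p_1^2+p_2(1-p_1)$.
Together with Jensen's inequality, this gives
\begin{equation}
 2^{-H(\mu)}\le c\le\min\{p_1,\,1-3p_1(1-p_1)\}\le\tfrac13.
 \label{eq:collision}
\end{equation}
For the last step, use the first term when $p_1\le1/3$ and the second when
$1/3\le p_1\le1/2$. Hence $h_G(D)=\log3$, and it remains to show $m\le3$.

Take schemes with $H(\mu)\to\log3$. By \eqref{eq:collision}, both $c$ and $p_1$
tend to $1/3$. Since $\sum_ip_i(p_1-p_i)=p_1-c\to0$, the states of weight below
$0.3$ have total weight tending to zero. Eventually there are exactly three other
states, and their weights tend to $1/3$. Far enough along the sequence, a view
produced by exactly $j$ of these three has probability within $1/10$ of $j/3$. Its
probability therefore determines $j$. Restricting to the three states and making
them uniform preserves privacy and correctness.
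\end{proof}

The agreement stops at three states. Appendix~\ref{app:four} proves the following.

\begin{proposition}[A gap at four states]\label{prop:four}
Some instance has $m_G(D)=4$ and $h_G(D)\le\log3+\frac13<2$.
\end{proposition}

\section{The Exponential Separation}\label{sec:lower}

Our graph has \emph{hubs} of large degree and \emph{tests} of degree two. Fix one
possible view of a hub. By privacy, this view occurs at some state in every row
that gives the hub the same bit. If two hubs reach their fixed views at a common
state in each of two rows, a test between them cannot tell those rows apart.
Coincidences of this kind underlie the Kilian--Nisan bound for threshold secret
sharing; see~\cite{BGK}.

Avoiding the coincidences is a coloring problem whose colors are the source
states. We make it require many colors while keeping the entropy low. The tool is
Lov\'asz's theorem~\cite{Lovasz}: for $n\ge2s$, every coloring of the $s$-subsets
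of $[n]$ with fewer than $n-2s+2$ colors gives two disjoint sets the same color.
Alon and Orlitsky~\cite{AlonOrlitsky} used the same Kneser graphs in zero-error
source coding.

\subsection{A source with rare states}

Fix $k\ge2$ and put
\[
 L=k!,\qquad a=3k\lceil\log(2L)\rceil.
\]
Let $\Sigma$ be a set of $a$ symbols containing $\Sigma_0=[k]\times\{0,1,2\}$. The
source $\mu_k$ has one state of weight $1/a$ for each
$z\in\Sigma\setminus\Sigma_0$. It also has a \emph{rare} state of weight $1/(2La)$
for each
\[
 (s,\ell,\beta)\in[k]\times[3L]\times\{1,2\}.
\]
The rare states have total weight $3k/a$, so
\begin{equation}
 H(\mu_k)=\log a+\frac{3k}{a}\log(2L)\le\log(2a).
 \label{eq:source-entropy}
\end{equation}

For $0\le f\le k$ and an $L$-subset $S\subseteq[3L]$, put $S_s=S$ when $s\le f$ and
$S_s=[L]$ when $s>f$. Define a map $Z_{f,S}$ from states to $\Sigma$ by
$Z_{f,S}(z)=z$ on $\Sigma\setminus\Sigma_0$ and
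\[
 Z_{f,S}(s,\ell,\beta)=
 \begin{cases}
 (s,0),&\ell\in S_s,\\
 (s,\beta),&\ell\notin S_s.
 \end{cases}
\]
Each symbol of $\Sigma_0$ comes from exactly $2L$ rare states, so $Z_{f,S}$ is
uniform on $\Sigma$. Write $Z=Z_{0,S}$, which does not depend on $S$.

We use two families of uniform variables. The first is indexed by the set $J_1$ of
permutations of $\Sigma$, with $Y_\sigma=\sigma\circ Z$. The second is indexed by
the set $J_2$ of pairs $(B,S)$, where $B\subseteq\Sigma$ has some size $f\le k$ and
$S$ is an $L$-subset of $[3L]$. Fix a permutation $\sigma_B$ taking
$[f]\times\{0\}$ onto $B$, and put $Y_{B,S}=\sigma_B\circ Z_{f,S}$. If
$S\cap S'=\varnothing$, then at every state
\begin{equation}
 \begin{gathered}
 Y_{B,S}=Y_{B,S'}\notin B,\quad\text{or}\\
 \text{exactly one of }Y_{B,S},Y_{B,S'}\text{ lies in }B.
 \end{gathered}
 \label{eq:disjoint}
\end{equation}
Indeed, the second alternative holds at the rare states with $s\le f$ and
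$\ell\in S\cup S'$, and the first holds at all other states.

Call $(i,i',j,j')\in J_1^2\times J_2^2$ \emph{separable} if there are maps
$\varphi,\varphi':\Sigma\to\{0,1,2,3\}$ such that, at every state,
\begin{equation}
 \varphi(Y_i)=\varphi'(Y_{i'}),\qquad
 \varphi(Y_j)\ne\varphi'(Y_{j'}).
 \label{eq:separable}
\end{equation}

\begin{lemma}[Coloring obstruction]\label{lem:coloring}
For every coloring $c$ of $J=J_1\sqcup J_2$ with fewer than $k!$ colors, some
separable quadruple has $c(i)=c(i')$ and $c(j)=c(j')$.
\end{lemma}
\begin{proof}
Some color class in $J_1$ has more than $a!/k!$ elements. Fix $\sigma$ in it. At
most $\binom ak(a-k)!=a!/k!$ permutations agree with $\sigma$ at $k$ or more
symbols. The class therefore contains a permutation $\tau$ such that
$g=\tau\sigma^{-1}$ has fewer than $k$ fixed points. Let $B$ be the set of these
points. Since there are fewer than $L+2$ colors, Lov\'asz's theorem gives disjoint
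$S,S'$ with $c(B,S)=c(B,S')$.

Let $\varphi'$ be zero on $B$. On each nontrivial cycle of $g$, let it take values
in $\{1,2,3\}$, with consecutive symbols receiving different values. Put
$\varphi=\varphi'\circ g$. Then $\varphi(Y_\sigma)=\varphi'(Y_\tau)$. Both maps
vanish exactly on $B$, and $\varphi(z)\ne\varphi'(z)$ for $z\notin B$. Thus
\eqref{eq:disjoint} gives $\varphi(Y_{B,S})\ne\varphi'(Y_{B,S'})$ at every state.
The quadruple $(\sigma,\tau,(B,S),(B,S'))$ is as required.
\end{proof}

The first family confines the difficulty to fewer than $k$ symbols. The second
applies Lov\'asz's theorem only to those symbols, so the states it needs can be
rare.

\subsection{The graph and its domain}

Different hubs could use different colorings. We rule this out with Ramsey's
theorem~\cite{Ramsey}, as in the classical argument for shift
graphs~\cite{ErdosHajnal}. Order $J$ linearly, with $J_1$ before $J_2$, and let
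$n=|J|$. Choose $N$ so that every coloring of the $n$-subsets of $[N]$ with $L^n$
colors is constant on the $n$-subsets of some set of size $2n$.

The domain $D_k$ has one row $x^y$ for each $y\in[N]$. The graph $G_k$ has three
kinds of vertices (Fig.~\ref{fig:test}).
\begin{itemize}
\item A \emph{hub} is a strictly increasing map $u:J\to[N]$. Its bit in row $x^y$
is one exactly when $y\in u(J)$.
\item Each hub has a \emph{twin}, which is adjacent only to that hub and has the
same bit.
\item A \emph{test} consists of a separable quadruple $(i,i',j,j')$ and hubs $u,u'$
such that
\begin{equation}
 \begin{gathered}
 u(i)=u'(i'),\qquad u(j)=u'(j'),\\
 |u(J)\cap u'(J)|=2.
 \end{gathered}
 \label{eq:test}
\end{equation}
It is adjacent to $u$ and $u'$. Its bit in row $x^y$ is one exactly when $y=u(i)$.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[font=\footnotesize,
 vertex/.style={draw,rounded corners,inner sep=3pt}]
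\node[vertex] (a) at (0,0) {twin};
\node[vertex] (u) at (1.6,0) {$u$};
\node[vertex] (t) at (3.5,0) {test};
\node[vertex] (w) at (5.4,0) {$u'$};
\node[vertex] (b) at (7,0) {twin};
\draw[dashed] (a) -- node[above] {$x_u$} (u);
\draw[thick] (u) -- node[above] {$\pi(\xi)$} (t);
\draw[thick] (t) -- node[above] {$\pi(\xi')$} (w);
\draw[dashed] (w) -- node[above] {$x_{u'}$} (b);
\end{tikzpicture}
\caption{One test of $G_k$, with the shares of the low-entropy scheme. The test
learns only whether $\xi=\xi'$. Dashed edges are pair-relation edges.}
\label{fig:test}
\end{figure}

\begin{theorem}[Exponential separation]\label{thm:lower}
For every $k\ge2$,
\[
 m_{G_k}(D_k)\ge k!,\qquad
 2^{h_{G_k}(D_k)}\le252\,k\,(\log k!+2).
\]
The graph $G_k$ is bipartite, and all degrees on one side are at most two.
\end{theorem}
\begin{proof}[Entropy bound]
Draw $r\sim\mu_k$ and, independently, a uniform affine permutation $\pi$ of
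$\F_7$. There are $42$ such permutations. Write each hub's bit on the edge to its
twin. In row $x^y$, say that a hub $u$ \emph{holds} $Y_q(r)$ if $y=u(q)$, and holds
nothing if $y\notin u(J)$.

For each test fix maps $\varphi,\varphi'$ as in \eqref{eq:separable}. Let $\xi$ be
$\varphi$ of the symbol held by $u$, or $4$ if $u$ holds nothing. Let $\xi'$ be
$\varphi'$ of the symbol held by $u'$, or $5$ if $u'$ holds nothing. Write
$\pi(\xi)$ on the edge to $u$ and $\pi(\xi')$ on the edge to $u'$.

By \eqref{eq:separable} and \eqref{eq:test}, we have $\xi=\xi'$ exactly when
$y=u(i)$. The test thus sees a uniform equal pair when its bit is one and a uniform
unequal pair when its bit is zero. Hubs and twins read their bits directly, and a
twin sees nothing else. The view of a hub with bit zero is a fixed function of
$\pi$. The view of a hub with bit one is a fixed function of $\pi$ and the held
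symbol. In every such row this symbol is uniform and independent of $\pi$. The
scheme is therefore correct and private. By \eqref{eq:source-entropy}, its entropy
is at most $\log(84a)$, and $a\le3k(\log k!+2)$.
\end{proof}

\begin{proof}[Support bound]
Suppose that a scheme has $|R|<k!$. For each hub $u$, fix a view $A_u$ that occurs
when its bit is one. Privacy gives a map $c_u:J\to R$ with
\[
 \View_u\bigl(x^{u(q)},c_u(q)\bigr)=A_u\qquad(q\in J).
\]
Color the $n$-set $u(J)$ by $c_u$. By the choice of $N$, all hubs with image in some
$2n$-set $X$ have the same map $c$. Apply Lemma~\ref{lem:coloring} to $c$, obtaining
$(i,i',j,j')$.

Since $i<j$ and $i'<j'$, there are hubs $u,u'$ with images in $X$ that satisfy
\eqref{eq:test}. To build them, go through $X$ in increasing order. Give separate
elements to the indices of $u$ below $i$ and the indices of $u'$ below $i'$, then
give one common element to $i$ and $i'$. Continue in the same way up to $j$ and
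$j'$, and give separate elements to all remaining indices. This uses $2n-2$
elements.

The two hubs have views $A_u,A_{u'}$ in row $x^{u(i)}$ at the state $c(i)=c(i')$.
They have the same views in row $x^{u(j)}$ at the state $c(j)=c(j')$. The
corresponding test sees the same two shares in both cases. Its bit is one in the
first row and zero in the second, contrary to correctness.
\end{proof}

\section{The Universal Upper Bound}\label{sec:upper}

The gap is never more than exponential. This holds even if only the entropy of the
labeling in each row is charged, a quantity that is at most $H(\mu)$.

\begin{theorem}[From entropy to fair bits]\label{thm:upper}
There is an absolute constant $C_0$ with the following property. If $t\ge1$ and an
instance has a scheme with $H(W(x,\mathsf R))\le t$ for every row $x$, then it has a
scheme whose source consists of at most $2^{C_0t}$ independent fair bits.
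\end{theorem}

It would not be enough to discard rare states and use only the fact that the result
is nearly private. On $K_{s,n}$, give the $s$ vertices constant bits and the $n$
vertices unrestricted bits. Choose one of the $s$ vertices at random, write the
secrets on its edges, and leave all other edges blank. This uses $s$ states and has
privacy error $1/s$ in total variation. Yet a perfect scheme needs $|R|^s\ge2^n$,
because the views of the $s$ vertices determine all the secrets. Our proof uses
perfect privacy to fix, for each vertex and bit, one short list of likely views.

\subsection{Masked records}

Fix a scheme as in Theorem~\ref{thm:upper} and put $K=\lceil2^{3t}\rceil$. Call a
labeling or view \emph{likely} in a row if its probability there is at least $1/K$.
By Markov's inequality, the likely labelings of a row $x$ have total probability at
least $2/3$. List all of them as $w^{x,1},\dots,w^{x,K}$, with repetitions if needed.

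By privacy, the likely views of a vertex $u$ depend only on its bit $b$. Number them
without repetition as $A_{u,b}(1),A_{u,b}(2),\dots$; there are at most $K$. A likely
labeling gives every vertex a likely view. Let $\iota_u(x,j)\in[K]$ be the number of
the view that $w^{x,j}$ gives to $u$.

Let $\mathbf e_1,\dots,\mathbf e_K$ be the unit vectors of $\Z_4^K$. For
$\theta=(\theta_1,\dots,\theta_K)\in(\Z_4^K)^K$, the \emph{record} of $u$ is
\[
 \Phi_u(x,\theta)=(x_u;\phi_{u,1},\dots,\phi_{u,K}),\quad
 \phi_{u,j}=\theta_j+\mathbf e_{\iota_u(x,j)}.
\]
All vertices use the same mask $\theta$. When it is uniform, the law of a single
record depends only on $x_u$.

The records of a few neighbors determine the bit of a vertex. If their masked parts
differ, the difference exposes their views in one labeling. If the masked parts all
coincide, this coincidence is itself enough to decode.

\begin{lemma}[Decoding from records]\label{lem:decode}
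Every active vertex $v$ has a nonempty set $N_v$ of fewer than $2K$ neighbors and a
Boolean function $F_v$ such that
\[
 F_v\bigl(\Phi_u(x,\theta):u\in N_v\bigr)=x_v
 \qquad\text{for all }x,\theta.
\]
Moreover, $F_v$ has a deterministic branching program with $K^{O(1)}$ nodes, where
the implied constant is absolute.
\end{lemma}
\begin{proof}
Over both bits, $v$ has between $2$ and $2K$ likely views, and they are distinct by
correctness. While two of them agree on all edges chosen so far, choose an edge on
which they differ. Each choice refines a partition of these views, so fewer than $2K$
edges are chosen. Let $N_v$ be the set of their other endpoints.

For bits $b=(b_u)$ and indices $(i_u)$, with $u\in N_v$, define
$\Delta(b,(i_u))\in\bits$ as follows. It is one exactly when all $A_{u,b_u}(i_u)$
exist and some likely view of $v$ for bit one agrees with $A_{u,b_u}(i_u)$ on the
edge $uv$ for every $u\in N_v$. Take $b_u=x_u$, as read from the records. Since the
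chosen edges distinguish the likely views of $v$,
\begin{equation}
 \Delta\bigl(b,(\iota_u(x,j))_u\bigr)=x_v\qquad(j\in[K]).
 \label{eq:delta}
\end{equation}

Suppose first that, for some $j$, the vectors $\phi_{u,j}$ with $u\in N_v$ are not all
equal. Then every $u\in N_v$ has some $u'\in N_v$ for which
\[
 \phi_{u,j}-\phi_{u',j}
 =\mathbf e_{\iota_u(x,j)}-\mathbf e_{\iota_{u'}(x,j)}\ne0.
\]
As $1\ne-1$ in $\Z_4$, the only entry equal to one is at position $\iota_u(x,j)$. We
recover all these indices and apply \eqref{eq:delta}.

Otherwise, for every $j$, the index $\iota_u(x,j)$ is the same for all $u\in N_v$. Let
$I\subseteq[K]$ be the set of these common indices. The decoder does not know $I$, but
\eqref{eq:delta} gives $\Delta(b,(i,\dots,i))=x_v$ for every $i\in I$. Fix
$u_0\in N_v$. Let $\lambda_i$ be the probability of $A_{u_0,b_{u_0}}(i)$ when $u_0$ has
bit $b_{u_0}$, or zero if there is no such view. Every likely labeling of $x$ gives
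$u_0$ a view numbered in $I$, so $\sum_{i\in I}\lambda_i\ge2/3$. Consequently the
integer
\[
 T=\sum_{i=1}^K\lfloor6K\lambda_i\rfloor\,\Delta\bigl(b,(i,\dots,i)\bigr)
\]
is at least $4K-K=3K$ if $x_v=1$, and at most $2K$ if $x_v=0$. We output one exactly
when $T\ge3K$.

It remains to bound the size of the program. The case distinction is a scan over $j$,
two neighbors and a position. To evaluate $\Delta$, loop over the likely views of $v$
for bit one and over $u\in N_v$, recomputing $i_u$ when it is needed. Output zero if a
required index cannot be found, which never happens on actual records. The share
comparisons and the integer weights are fixed tables built into the program. The
procedure takes $K^{O(1)}$ steps and stores a constant number of integers of magnitude
$O(K)$. Its configurations, together with a step counter, form the required branching
program.
\end{proof}

\subsection{Private evaluation}

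Giving $v$ the records themselves would reveal too much. We instead evaluate $F_v$ in
the simultaneous-message model of Feige, Kilian and Naor~\cite{FKN}. We use the
following theorem of Ishai and Kushilevitz~\cite{IK}; see also~\cite{AIK}.

If $F:\F_2^n\to\bits$ has a deterministic branching program with $s$ nodes, then there
are laws $P_0,P_1$ with disjoint supports and a map
\[
 \widehat F:\F_2^n\times\F_2^{s^2}\to\F_2^{s^2}
\]
such that $\widehat F(z,\eta)$ has law $P_{F(z)}$ for uniform $\eta$, and is affine in
$z$ for each fixed $\eta$. The next lemma is a standard consequence.

\begin{lemma}[Private messages]\label{lem:psm}
Split the input of such an $F$ into blocks $z_1,\dots,z_d$. There are messages
$M_1(z_1,\omega),\dots,M_d(z_d,\omega)$, where $\omega$ consists of $ds^2$ fair bits,
whose joint law depends only on $F(z)$ and whose values determine $F(z)$.
\end{lemma}
\begin{proof}
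Since $\widehat F$ is affine in $z$, we can write
$\widehat F(z,\eta)=\bigoplus_i\widehat F_i(z_i,\eta)$. Let $\zeta_1,\dots,\zeta_d$ be
uniform subject to having XOR zero, and put $M_i=\widehat F_i(z_i,\eta)\xor\zeta_i$.
The messages are uniform subject to having XOR $\widehat F(z,\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider the subgraph with edges $uv$ for active $v$ and $u\in N_v$. Any nonempty
vertex set $X$ spans fewer than $2K|X|$ of these edges. Each induced subgraph therefore
has a vertex of degree less than $4K$, and greedy coloring uses at most $4K$ colors.

We build one layer of shares for each color, with independent randomness in different
layers. Let $s=K^{O(1)}$ bound the program sizes in Lemma~\ref{lem:decode}. In the
layer of color $c$, draw a uniform mask $\theta$ and an independent string $\omega$ of
$2Ks^2$ fair bits. For each active $v$ of color $c$, apply Lemma~\ref{lem:psm} to $F_v$,
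using a prefix of $\omega$. For $u\in N_v$, write the message of the block
$\Phi_u(x,\theta)$ on the edge $uv$. No edge receives two messages, because $u$ does not
have color $c$. All other edges carry a constant in this layer.

An active vertex $v$ of color $c$ sees only its own messages. They determine $x_v$, and
for each fixed $\theta$ their law depends only on $x_v$. An inactive vertex of color $c$
sees constants. A vertex $u$ of another color may see messages for many different
vertices. However, its whole view of the layer is a fixed function of
$(\Phi_u(x,\theta),\omega)$, whose law depends only on $x_u$.

Thus every layer is private at every vertex, and by independence so is their
combination. Each active vertex decodes in the layer of its own color. The number of
fair bits is at most
\[
 4K\,(2K^2+2Ks^2)=K^{O(1)}=2^{O(t)}.\qedhere
\]
\end{proof}

\subsection{Completing the comparison}

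\begin{theorem}[Entropy versus support]\label{thm:main}
The function $\Psi$ of \eqref{eq:psi} equals $0$ on $[0,1)$, equals $1$ on $[1,\log3)$,
and has $\Psi(\log3)=\log3$. There is an absolute constant $C$ such that
$\Psi(t)\le2^{Ct}$ for all $t\ge1$, while $\Psi(t)\ge2^{t/2}$ for all sufficiently
large $t$.
\end{theorem}
\begin{proof}
The initial values follow from Theorem~\ref{thm:low}, since $m=1,2,3$ all occur on
$K_4$~\cite{Marszalik}. If $h_G(D)\le t$ and $t\ge1$, some scheme has entropy at most
$2t$. Theorem~\ref{thm:upper} then gives the upper bound with $C=2C_0$.

For large $t$, let $k$ be largest with $252k(\log k!+2)\le2^t$. Theorem~\ref{thm:lower}
gives $\Psi(t)\ge\log k!$. By maximality,
\[
 2^t=O(k^2\log k)=o\bigl((\log k!)^2\bigr),
\]
so $\log k!\ge2^{t/2}$ once $t$ is large.
\end{proof}

Logarithmic support and Shannon entropy are the orders $0$ and $1$ of the R\'enyi entropy
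$H_\alpha(\mu)=\frac1{1-\alpha}\log\sum_ip_i^\alpha$. The orders $1$ and $\infty$ are
defined by limits. Shannon entropy is exactly the last order that controls the support.

\begin{theorem}[R\'enyi threshold]\label{thm:renyi}
Let $0\le\alpha\le\infty$. There is a nondecreasing function $f$ with finite values such
that $m_G(D)\le f(H_\alpha(\mu))$ for every instance and every scheme if and only if
$\alpha\le1$.
\end{theorem}
For $\alpha\le1$ this follows from $H\le H_\alpha$ and Theorem~\ref{thm:upper}. The
converse is proved in Appendix~\ref{app:renyi}.

\section{Conclusion}

Perfect privacy can force the dealer to keep states that it almost never uses. An
argument that bounds only the source entropy can therefore fall exponentially short of
the logarithmic support, although no larger loss is possible. Two quantitative questions
remain. We do not know whether $\log\Psi(t)/t$ tends to $1/2$; our upper bound passes
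through a general-purpose encoding and is not optimized. We also do not know how large
the gap can be as a function of the number of vertices.

\appendices

\section{A Gap at Four States}\label{app:four}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
Take the disjoint union of two instances, with the product domain. The first is $K_4$
with $T_6=\{0000,0111,1001,1010\}$. It has $m=3$ and a scheme with a uniform three-state
source~\cite{Marszalik}. The second is $K_3$ with the four rows of even parity. One fair
bit $U$ serves it, with shares $W_{12}=U$, $W_{13}=U\xor x_1$ and $W_{23}=U\xor x_2$.

The source $(1/3,1/3,1/6,1/6)$ determines both a uniform three-valued variable and a fair
bit. They are dependent, but no vertex meets both components. This gives a four-state
scheme of entropy $\log3+1/3$.

A scheme for the union restricts to each component, so $m\ge3$. By
Proposition~\ref{prop:collapse}, a three-state scheme would have a uniform source. We show
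that the triangle has no such scheme.

Identify the states with $\Z_3$ and put $a_e(r)=W_e(000,r)$. Let $x^e$ be the row with ones
at the two ends of $e$. Permuting the states within one row changes no law. By privacy at
the vertex opposite $e$, we may therefore assume that $W_f(x^e,r)=a_f(r)$ for both edges
$f\ne e$. Lemma~\ref{lem:edge} gives a permutation $\pi_e$ with
$W_e(x^e,r)=a_e(\pi_e(r))$. Correctness at an end of $e$ forces $a_e(\pi_e(r))\ne a_e(r)$
for every $r$. Hence $\pi_e(r)=r+\varepsilon_e$ with $\varepsilon_e=\pm1$, and $a_e$ is
injective.

Two of the three edges, say $e$ and $f$, have the same sign $\varepsilon$. Their common
vertex has bit one in both $x^e$ and $x^f$. It can compute $a_e^{-1}(W_e)-a_f^{-1}(W_f)$,
which is $\varepsilon$ in the first row and $-\varepsilon$ in the second. This contradicts
privacy.
\end{proof}

\section{R\'enyi Entropies of Order Above One}\label{app:renyi}

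For $1<\alpha<\infty$ we have $H_\alpha(\mu)\le\frac{\alpha}{\alpha-1}\log(1/p_1)$, and
$H_\infty(\mu)=\log(1/p_1)$. The next proposition therefore completes the proof of
Theorem~\ref{thm:renyi}. Its constant $1/2$ is best possible, since $p_1\ge1/2$ implies
$m\le2$ by Proposition~\ref{prop:collapse}.

\begin{proposition}[One heavy state]
For every $p_0<1/2$ and integer $M\ge1$, some instance with two rows has $m_G(D)>M$ and a
scheme with $p_1\ge p_0$.
\end{proposition}
\begin{proof}
Choose $L>M$ so large that $p=(L-M)/(2L-M)\ge p_0$. The hubs are the $M$-subsets of $[L]$,
and their bits are constant. Every family of hubs with union $[L]$ is a test, adjacent to
its members. For $y\in\bits$, all tests have bit $y$ in row $x^y$.

Give the $n=\binom LM$ hubs distinct numbers $n_S\in\Z_n$. The source has a state $\star$ of
weight $p$, and the remaining weight is uniform on $(\ell,z)\in[L]\times\Z_n$. In row $x^y$,
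all edges at a hub $S$ carry one symbol. It is $y$ at the state $\star$. At a state
$(\ell,z)$ it is $1-y$ if $\ell\notin S$, and the residue $z+yn_S$ if $\ell\in S$. Residues
are tagged to distinguish them from bits.

Since $(1-p)(1-M/L)=p$, a hub sees each bit with probability $p$ and otherwise sees a uniform
residue, in either row. Privacy at a test is vacuous, because its bit determines the row. A
test that sees no residue knows that the state is $\star$ and reads $y$. If it sees a residue
and a bit, it complements the bit. If it sees only residues, there are at least two, and they
are equal exactly when $y=0$. Thus we have a scheme.

Now suppose that some scheme has at most $M$ states, and fix one of them, $r_0$. Color each hub
$S$ by a state $r$ with $\View_S(x^1,r)=\View_S(x^0,r_0)$. A color class with union $[L]$ would
be a test that has a common view in the two rows. So for each color, some point of $[L]$ lies in
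no hub of that color. An $M$-set containing all these points can have no color, a contradiction.
\end{proof}

\end{document}
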